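\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Dimension-free linear convergence to the nearest solution of\\ Gaussian split variational inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of the solution of a split problem that is nearest to a given point. For general convex constraints, the known rates are sublinear even when the problem is well conditioned. We prove that a Gaussian linear operator removes this difficulty for arbitrary closed convex sets. Under a feasibility margin and a nontriviality condition, a self-adaptive hybrid projection algorithm has error at most $K(e^{-cn}+e^{-cN})$ after $n$ iterations in dimension $N$, except with exponentially small probability. The constants depend on neither the dimension nor the shape of the sets. No polyhedrality, smoothness or separability is assumed. The main tool is a change of measure that compares the solution with a Gaussian vector on all Borel events. Applications to split variational inclusions and to conic problems are given. Finally, we prove the dimension-independent behavior that Zhou, Tan and Li observed for their inertial shrinking projection algorithm.
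\end{abstract}

\section{Introduction}

The split feasibility problem of Censor and Elfving \cite{CE} asks for a point of a convex set $C$ that a linear operator $A$ maps into another convex set $Q$. When the two sets are given as the zeros of maximal monotone mappings, one obtains the split variational inclusion problem (for short, SVIP) of Moudafi \cite{Mou} and Byrne et al.\ \cite{BCGR}. Its solution set $\Omega$ is usually not a singleton. Many strongly convergent methods, including the hybrid \cite{NT} and shrinking \cite{TTK} projection methods, select the solution $P_\Omega a$ nearest to a prescribed point $a$.

Zhou, Tan and Li \cite{ZTL} combined these two methods with inertia and self-adaptive stepsizes, and tested them on Gaussian matrices. Their two algorithms that project the initial point were slow. Their Algorithm 3.3, which projects the current iterate, converged linearly at a speed that appeared independent of the dimension. Theorem 3.3 of \cite{ZTL} states that this fast algorithm also finds the nearest solution, but it need not do so (Example \ref{ex:limit}). This leaves a natural question. \emph{When $A$ is Gaussian, can a projection algorithm find the nearest solution at a dimension-free linear rate?}

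The deterministic theory gives much less. Under linear regularity, Pang \cite{Pang1} proved the rate $O(n^{-1/2})$ in distance for Haugazeau's hybrid method and gave examples of sublinear convergence. Barros et al.\ \cite{BGBS} recently obtained polynomial rates for Halpern-type methods under error bounds. The accelerated dual method of Beck and Teboulle \cite{BT} has the rate $O(1/n)$. Linear rates are known under additional structure such as polyhedrality \cite{DH}, with constants that depend on the instance. For Gaussian matrices, the threshold for uniqueness of a solution fixed in advance is understood \cite{ALMT}, and so is linear convergence to such a solution \cite{ORS}. The point $P_\Omega a$, however, depends on $A$, and so does the geometry of $C$ and $Q$ around it. The Gaussian min-max theorem \cite{TOH} describes such solutions only up to errors polynomial in $1/N$, where $N$ is the dimension. The state evolution of \cite{BMN} concerns a fixed number of iterations as $N\to\infty$.

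We answer the question affirmatively, down to an exponentially small error. The work has two parts. The first is a structural result (Theorem \ref{thm:growth}): for arbitrary convex sets, the dual function grows quadratically away from a single line, at every scale above $e^{-cN}$. The second is a hybrid projection algorithm whose projection step takes care of the remaining direction (Theorem \ref{thm:main}). To our knowledge, no dimension-free linear rate to the nearest solution was previously known for general convex sets.

Several ideas are borrowed. The algorithm combines a dual forward-backward step \cite{CDV} with a supporting half-space, in the spirit of \cite{Pang2}. The change of measure is a Kac--Rice computation. Such computations were applied to smooth empirical risks in \cite{AMS}, and the passage from a planted model to the original one is familiar from \cite{AC}. We also use Gordon's inequality \cite{Gor}, the rotation argument of Maurey and Pisier \cite{Pis}, and a concentration argument for face dimensions related to \cite{MT}.

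Section \ref{sec2} states the problem and collects the tools. Section \ref{sec3} contains the algorithm and the main theorems, and Section \ref{sec4} gives applications. Section \ref{sec5} returns to the algorithm and the numerical example of \cite{ZTL}.

\section{Statement of the problem and preliminaries}\label{sec2}

\subsection{The nearest solution of a split problem}

Let $B_1$ and $B_2$ be maximal monotone mappings on real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The problem is to find $x$ such that
\begin{equation}\tag{SVIP}
0\in B_1(x)\quad\text{and}\quad 0\in B_2(Ax).
\end{equation}
The sets $C=B_1^{-1}(0)$ and $Q=B_2^{-1}(0)$ are closed and convex, and the solution set is $\Omega=C\cap A^{-1}(Q)$. Every pair of nonempty closed convex sets arises in this way, from the normal cone mappings $N_C$ and $N_Q$. Given $a\in H_1$, we seek $p=P_\Omega a$.

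Fix $\kappa\ge1$ and let $\B$ denote the closed unit ball. The random model is the following.
\begin{description}
\item[(C1)] $C\subset\R^d$ and $Q\subset\R^m$ are nonempty closed convex sets, and $\|a\|\le\kappa$. These data are deterministic.
\item[(C2)] The entries of the $m\times d$ matrix $A$ are independent $\mathcal N(0,1/N)$ variables, where $N=\max\{d,m\}$.
\end{description}
A \emph{Gaussian vector} always has law $\mathcal N(0,I/N)$. For such a vector $g\in\R^m$, put $\rho(t)=\E\dist(tg,Q)$. This function is $1$-Lipschitz. We use two conditions on the realized problem.
\begin{description}
\item[(R1)] $\kappa^{-1}\B\subset Q-A(C\cap\kappa\B)$.
\item[(R2)] $\|p\|\ge1/\kappa$ and $\rho(\|p\|)\ge1/\kappa$.
\end{description}

\begin{remark}\label{rem:R}
Condition (R1) is a quantitative form of Robinson's constraint qualification: the problem remains feasible when $Q$ is slightly translated. It implies $\|p\|\le3\kappa$. Condition (R2) says that $p$ is not close to zero and would not be nearly feasible for an independent copy of $A$. If $\dist(0,Q)\ge3/\kappa$ and $\|A\|\le3$, then (R2) is automatic, because $Ap\in Q$ and $\rho\ge\dist(0,Q)$ by Jensen's inequality.
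\end{remark}

\subsection{Preliminaries}

The letters $c$ and $K$ denote positive constants that depend only on $\kappa$, unless stated otherwise, and may change from line to line. The same holds for the constants in $O(\cdot)$. Our theorems allow a failure probability $Ke^{-cN}$, so in their proofs we may assume that $N$ is large. We write $\sigma_S$ for the support function of a set $S$, and $\Pi_x$ for the orthogonal projection onto $x^\perp$.

If $F$ is a $1$-Lipschitz function of independent $\mathcal N(0,1/N)$ variables, then $\Prob(F-\E F\ge t)\le e^{-Nt^2/2}$. In particular, $\Prob(\|A\|>3)\le e^{-N/2}$.

\begin{lemma}\label{lem:gordon}
Let $S$ be a nonempty compact subset of the unit sphere of $\R^m$, let $X\subset3\B\subset\R^d$ be nonempty and compact, and let $\psi$ be continuous. Let $h_1\in\R^d$ and $h_2\in\R^m$ be independent Gaussian vectors. Suppose that
\[
\min_{b\in S}\max_{e\in X}\{\ip{h_1}{e}-\|e\|\ip{h_2}{b}+\psi(b,e)\}\ge t
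\]
with probability at least $e^{-\eps^2N}$. Then, under (C2),
\[
\min_{b\in S}\max_{e\in X}\{\ip{b}{Ae}+\psi(b,e)\}\ge t-18\eps
\]
with probability at least $1-2e^{-\eps^2N}$.
\end{lemma}

\begin{proof}
Let $g_0\sim\mathcal N(0,1/N)$ be independent of $A$, and put $\Phi=\min_b\max_e\{\ip{b}{Ae}+g_0\|e\|+\psi(b,e)\}$. Gordon's inequality \cite{Gor} (see also \cite{TOH}) states that $\Prob(\Phi\ge t)$ is at least the probability of the event in the hypothesis. Since $\Phi$ is $3\sqrt2$-Lipschitz in $(A,g_0)$, concentration gives $\E\Phi\ge t-6\eps$, and then $\Prob(\Phi<t-12\eps)\le e^{-\eps^2N}$. Finally, $\Prob(g_0>2\eps)\le e^{-\eps^2N}$.
\end{proof}

The dual function of the projection problem is
\[
D(v)=\sup_{x\in C,\;u\in Q}\Big\{\ip{v}{u-Ax}-\tfrac12\|x-a\|^2\Big\}=f(v)+\sigma_Q(v).
\]
The supremum in $x$ is attained at $x(v)=P_C(a-A^*v)$. The function $f$ is convex, $\nabla f(v)=-Ax(v)$, and the nonexpansiveness of $P_C$ gives
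\begin{equation}\label{eq:smooth}
f(w)\le f(v)-\ip{Ax(v)}{w-v}+\tfrac12\|A^*(w-v)\|^2 .
\end{equation}
Put $D^*=\inf D$, $\Delta=D-D^*$ and $L=3\kappa^3$.

\begin{lemma}\label{lem:dual}
Let $H_1,H_2$ be Hilbert spaces, let $\|a\|\le\kappa$, and assume (R1). Then $D(v)\ge\|v\|/\kappa-2\kappa^2$, so that $\{D\le1\}\subset L\B$. Moreover, $D$ has a minimizer $v^*$, $D^*=-\frac12\|p-a\|^2$, and
\begin{equation}\label{eq:primal}
\|x(v)-p\|^2\le2\Delta(v)\qquad\text{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
For the lower bound, choose $x\in C\cap\kappa\B$ and $u\in Q$ with $\ip{v}{u-Ax}=\|v\|/\kappa$. Thus $D$ is coercive. It is also convex and lower semicontinuous, and $D(0)\le0$, so it has a minimizer. Optimality gives $Ax(v^*)\in Q$ and $v^*\in N_Q(Ax(v^*))$. Hence $x(v^*)=p$ and $D^*=-\frac12\|p-a\|^2$. To obtain \eqref{eq:primal}, compare $(x(v),Ap)$ with $(p,Ap)$ in the supremum and use strong concavity in $x$.
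\end{proof}

\section{A self-adaptive hybrid projection algorithm}\label{sec3}

The algorithm projects $a$ onto the intersection of $C$ with one half-space. Its memory is a multiplier $v_n$, which shifts the point at which $P_Q$ is evaluated.

\subsection{The algorithm and its strong convergence}

\noindent\textbf{Algorithm 3.1} Put $v_0=0$, $x_0=P_Ca$ and $\gamma_{-1}=1$. For $n\ge0$, compute
\[
\left\{\begin{aligned}
&u_n=P_Q(Ax_n+v_n/\gamma_n),\\
&w_n=v_n+\gamma_n(Ax_n-u_n),\\
&C_n=\{x\in C:\ip{w_n}{Ax-u_n}\le0\},\\
&x_{n+1}=P_{C_n}a,\qquad v_{n+1}=\lambda_nw_n.
\end{aligned}\right.
\]
Here $\gamma_n$ is the first of $\gamma_{n-1},\gamma_{n-1}/2,\dots$ for which
\begin{equation}\label{eq:test}
\gamma_n\|A^*(Ax_n-u_n)\|^2\le\|Ax_n-u_n\|^2,
\end{equation}
and $\lambda_n\ge0$ is a multiplier of the half-space, that is,
\[
x_{n+1}=P_C(a-\lambda_nA^*w_n),\qquad\lambda_n\ip{w_n}{Ax_{n+1}-u_n}=0.
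\]

Neither $\|A\|$ nor $\kappa$ is used, and $\gamma_n\ge\min\{1,1/(2\|A\|^2)\}$. Since $w_n\in N_Q(u_n)$, we have $\Omega\subset C_n$. The convex function $\lambda\mapsto D(\lambda w_n)$ on $[0,\infty)$ has derivative $\ip{w_n}{u_n-Ax(\lambda w_n)}$. Its minimizers, which exist under (R1), are therefore exactly the multipliers. Writing $R(v)=\sigma_Q(v)-\ip{v}{Ax(v)}$, we obtain
\begin{equation}\label{eq:ray}
x_n=x(v_n),\qquad R(v_n)=0,\qquad D(v_{n+1})\le D(w_n).
\end{equation}

\begin{lemma}\label{lem:step}
Under the assumptions of Lemma \ref{lem:dual}, let $D(v)<\infty$. Let $w$ be obtained from $v$ and $x(v)$ by the first two lines of Algorithm 3.1, with a stepsize $\gamma$ satisfying \eqref{eq:test}. If $t,\mu\ge0$ and $t\mu\le1$, then
\[
\Delta(w)\le(1-t)\Delta(v)+t(1-\mu)R(v)+\frac{t^2}{2\gamma}\|v^*-\mu v\|^2 .
\]
\end{lemma}

\begin{proof}
The function $S(w')=\sigma_Q(w')-\ip{w'}{Ax(v)}$ is sublinear, and $S(v)=R(v)$. Convexity of $f$ gives $S(v^*)\le R(v)-\Delta(v)$. By Moreau's decomposition, $w$ minimizes $S(w')+\|w'-v\|^2/(2\gamma)$. Hence \eqref{eq:smooth} and \eqref{eq:test} give, for every $w'$,
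\[
D(w)\le D(v)-R(v)+S(w')+\|w'-v\|^2/(2\gamma).
\]
Take $w'=tv^*+(1-t\mu)v$ and use sublinearity.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $H_1,H_2$ be Hilbert spaces, let $\|a\|\le\kappa$, and assume (R1). Then Algorithm 3.1 satisfies $\|v_n\|\le L$, and $\{x_n\}$ converges strongly to $P_\Omega a$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:step} with $t=0$ and \eqref{eq:ray} show that $D(v_n)\le D(0)\le0$, so $\|v_n\|\le L$. With $\mu=1$ and $t=2/(n+2)$, they give $\Delta(v_{n+1})\le(1-t)\Delta(v_n)+2L^2t^2/\gamma_n$. Hence $\Delta(v_n)\to0$, and \eqref{eq:primal} applies.
\end{proof}

\subsection{The linear convergence for Gaussian operators}

\begin{theorem}\label{thm:main}
Assume (C1)--(C2). Outside an event of probability at most $Ke^{-cN}$, conditions (R1)--(R2) imply that Algorithm 3.1 satisfies
\[
\|x_n-P_\Omega a\|\le K\big(e^{-cn}+e^{-cN}\big)\qquad\text{for all }n\ge0.
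\]
The constants $c$ and $K$ depend only on $\kappa$.
\end{theorem}

This follows from a property of the problem itself, which is proved in Subsections \ref{sub:plant}--\ref{sub:growth}.

\begin{theorem}\label{thm:growth}
Assume (C1)--(C2). Outside an event of probability at most $Ke^{-cN}$, we have $\|A\|\le3$, and (R1)--(R2) imply the following for every minimizer $v^*$ of $D$:
\begin{description}
\item[(i)] $\|w\|\ge1/(30\kappa)$ whenever $\Delta(w)\le1/(200\kappa^2)$;
\item[(ii)] $\dist^2(w,\R v^*)\le K\big(\Delta(w)+e^{-cN}\big)$ whenever $\|w\|\le L$.
\end{description}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Firstly, we show that for every $v\in L\B$ there is $\mu\in[0,K]$ with
\[
\|v^*-\mu v\|^2\le K(\Delta(v)+e^{-cN}).
\]
Let $\Delta_0\le1/(200\kappa^2)$ be a small constant. If $\Delta(v)\ge\Delta_0$, take $\mu=1$. Otherwise write $v=\lambda v^*+h$ with $h\perp v^*$. By (ii), $\|h\|\le1/(60\kappa)$ if $\Delta_0$ is small. By (i) and convexity, every point of the segment $[v^*,v]$ has norm at least $1/(30\kappa)$. Its component along $v^*$ therefore has length at least $1/(60\kappa)$, and by continuity it does not change direction. Thus $\lambda\ge1/(60\kappa L)$, and $\mu=1/\lambda$ works by (ii).

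Now $\gamma_n\ge1/18$. For any such stepsize, Lemma \ref{lem:step} with a small constant $t$ gives
\begin{equation}\label{eq:contract}
\Delta(w)\le(1-c)\Delta(v)+K|R(v)|+Ke^{-cN}\qquad(v\in L\B,\ D(v)<\infty).
\end{equation}
The result follows from \eqref{eq:ray}, \eqref{eq:primal} and $\Delta(0)\le2\kappa^2$.
\end{proof}

\subsection{A change of measure for the solution}\label{sub:plant}

In this subsection $d=m=N$, the sets $\tilde C,\tilde Q\subset\R^N$ are polytopes, $\tilde\rho(t)=\E\dist(tg,\tilde Q)$, and $0<\eta\le1/N$. Let $q_1/\eta$ and $q_2/\eta$ be Gaussian vectors, independent of each other and of $A$. A \emph{configuration} is a quadruple $\omega=(x,y,u,v)$ with $x\in\tilde C$, $y\in N_{\tilde C}(x)$, $u\in\tilde Q$ and $v\in N_{\tilde Q}(u)$. We write $z=a-x-y$ and study the perturbed optimality system
\begin{equation}\label{eq:kkt}
A^*v-z=q_1,\qquad u-Ax=q_2 .
\end{equation}
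Let $\Lambda\ge1$ depend only on $\kappa$. We call $\omega$ \emph{admissible} if
\[
\|x\|,\|y\|,\|u\|,\|v\|\le\Lambda,\qquad\|x\|,\|v\|,\tilde\rho(\|x\|)\ge1/\Lambda,\qquad|\ip zx-\ip uv|\le1/N.
\]

Let $\omega$ be admissible. Let $j$ be the dimension of the smallest face of $\tilde C$ containing $x$, and let $k$ be the codimension of the smallest face of $\tilde Q$ containing $u$. Since $v\ne0$, we have $k\ge1$. The equations
\[
\chi_0\theta_0=k/N,\qquad\chi_0\|x\|^2-\theta_0\|v\|^2=\ip uv
\]
have a unique positive solution, and $c/N\le\chi_0,\theta_0\le K$. Round each of $\chi_0,\theta_0,\|x\|,\|v\|$ down to an integer power of $e^{1/N}$. We call the result $\tau=(\chi,\theta,\xi,\nu)$ the \emph{type} of $\omega$. There are at most $N^5$ types, and
\begin{equation}\label{eq:type}
N\chi\theta=ke^{O(1/N)},\qquad\ip uv=\chi\xi^2-\theta\nu^2+O(1/N),\qquad\ip zx=\chi\xi^2-\theta\nu^2+O(1/N).
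\end{equation}
Define
\begin{equation}\label{eq:g}
g_1=\frac{(1+\chi)x+y-a}{\nu}=\frac{\chi x-z}{\nu},\qquad g_2=\frac{u+\theta v}{\xi}.
\end{equation}
The type and these two vectors determine $\omega$, since $x=P_{\tilde C}((a+\nu g_1)/(1+\chi))$ and $u=P_{\tilde Q}(\xi g_2)$.

The next lemma allows us to treat $g_1$, $g_2$ and the part $\Pi_vA\Pi_x$ of the matrix as if they were independent and Gaussian. Its bound does not involve the number of faces.

\begin{lemma}\label{lem:plant}
Let $0<\alpha<1$. For each type $\tau$, let $\mathcal G_\tau\subset\R^N\times\R^N$ be a Borel set of Gaussian measure at least $1-\alpha$. For each admissible $\omega$ with $(g_1,g_2)\in\mathcal G_\tau$, let $\mathcal A_\omega$ be an event of probability at least $1-\alpha$ that depends only on $\Pi_vA\Pi_x$, jointly measurably in $(\omega,A)$. Call an admissible $\omega$ bad if $(g_1,g_2)\notin\mathcal G_\tau$ or if $\mathcal A_\omega$ fails. Then, for large $N$,
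\[
\Prob\big(\|A\|\le3\text{ and \eqref{eq:kkt} has a bad solution}\big)\le N^{10}\eta^{-1}\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
Firstly, we bound the probability by an integral. The configurations are partitioned into cells according to the smallest faces containing $x$ and $u$. On a cell, $x$ varies parallel to a $j$-dimensional subspace $V_1$ and $y\in V_1^\perp$. Likewise, $v$ lies in a $k$-dimensional subspace $V_2$ and $u$ varies parallel to $V_2^\perp$. Let $T=P_{V_2}A|_{V_1}$, a $k\times j$ matrix. The map $\omega\mapsto(A^*v-z,u-Ax)$ is affine on the cell, and its absolute Jacobian is
\[
\det\begin{pmatrix}I_j&T^*\\-T&0\end{pmatrix}=\det(TT^*).
\]
This vanishes if $k>j$, so we assume $k\le j$. Let $\varphi_t$ be the density of $\mathcal N(0,t^2I/N)$ on $\R^N$. Changing variables for fixed $A$ and applying Fubini's theorem, we bound the probability by
\begin{equation}\label{eq:KR}
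\sum_{\text{cells}}\int_{\omega\text{ admissible}}\E\Big[1_{\{\|A\|\le3,\ \omega\text{ bad}\}}\det(TT^*)\,\varphi_\eta(A^*v-z)\varphi_\eta(u-Ax)\Big]\,d\omega .
\end{equation}

Next, we fix $\omega$ and estimate the determinant. Choose orthonormal bases of $V_2$ and $V_1$ in which all vectors except the first are orthogonal to $v$ and $x$, respectively. Let $T_0$ be $T$ without its first row and column. It is a function of $\Pi_vA\Pi_x$. When $\|A\|\le3$, the deleted row and column have norm at most $3$. A Gram determinant is at most the squared norm of one row times the Gram determinant of the other rows. Together with $\det(M+bb^*)=\det M+\ip{b}{\adj(M)b}$, this gives
\[
\det(TT^*)\le W:=9\det(T_0T_0^*)+81\tr\adj(T_0T_0^*),
\]
where $W=9$ if $k=1$. The trace is a sum of $k-1$ Gram determinants of $(k-2)\times(j-1)$ matrices. The Gram determinant of a $k'\times j'$ Gaussian block is $N^{-k'}$ times a product of independent chi-square variables with $j'-k'+1,\dots,j'$ degrees of freedom. A chi-square variable with $i$ degrees of freedom has $L^2$ norm at most $i+1$. Therefore
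\begin{equation}\label{eq:det}
(\E W^2)^{1/2}\le90N^{3-k}\frac{j!}{(j-k)!}
=90N^3\binom jk\chi^k\theta^k\frac{k!}{(N\chi\theta)^k}
\le KN^4(1+\chi)^j\theta^ke^{-k}.
\end{equation}
The last step uses the binomial theorem, \eqref{eq:type} and Stirling's formula.

We now estimate the density factor. The vectors $A^*v$ and $\Pi_vAx$ are independent. The one-dimensional factor of $\varphi_\eta(u-Ax)$ in the direction $v$ is at most $\eta^{-1}\sqrt{N/(2\pi)}$. Hence, with $\nu'=(\|v\|^2+\eta^2)^{1/2}$ and $\xi'=(\|x\|^2+\eta^2)^{1/2}$,
\[
\E[\varphi_\eta(A^*v-z)\varphi_\eta(u-Ax)]\le\frac{\xi'}{\eta}\varphi_{\nu'}(z)\varphi_{\xi'}(\Pi_vu)\le\frac K\eta\varphi_\nu(z)\varphi_\xi(\Pi_vu).
\]
Put $Z=\chi\xi^2-\theta\nu^2$. By \eqref{eq:type} and \eqref{eq:g},
\begin{align*}
\frac{\|z\|^2}{\nu^2}+\frac{\|\Pi_vu\|^2}{\xi^2}
&=\|g_1\|^2+\|g_2\|^2+\frac{2\chi Z-\chi^2\xi^2}{\nu^2}-\frac{2\theta Z+\theta^2\nu^2}{\xi^2}-\frac{Z^2}{\xi^2\nu^2}+O(1/N)\\
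&=\|g_1\|^2+\|g_2\|^2-2\chi\theta+O(1/N).
\end{align*}
Since $N\chi\theta=k+O(1)$, it follows that
\begin{equation}\label{eq:dens}
\E[\varphi_\eta(A^*v-z)\varphi_\eta(u-Ax)]\le K\eta^{-1}e^k\varphi_\nu(\nu g_1)\varphi_\xi(\xi g_2).
\end{equation}

Lastly, $\Pi_vA\Pi_x$ is independent of $(A^*v,Ax)$. By the Cauchy--Schwarz inequality, \eqref{eq:det} and \eqref{eq:dens}, the integrand in \eqref{eq:KR} is at most
\[
KN^4\eta^{-1}\,\Prob(\omega\text{ bad})^{1/2}\,(1+\chi)^j\theta^k\,\varphi_\nu(\nu g_1)\varphi_\xi(\xi g_2).
\]
For a fixed type, the map $\omega\mapsto(\nu g_1,\xi g_2)$ is injective on the union of all cells, and its Jacobian is exactly $(1+\chi)^j\theta^k$. Each type therefore contributes at most $KN^4\eta^{-1}(\alpha+\sqrt\alpha)$. Summing over the types completes the proof.
\end{proof}

\subsection{Projections near a Gaussian point}

Let $P$ be the projection onto a polytope in $\R^N$. For $g,h\in\R^N$ and $s>0$, put
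\[
g^s=g\cos s+h\sin s,\qquad e=\frac{Pg^s-Pg}{s},\qquad\pi(g)=\ip{g}{Pg-P0}.
\]
If $\|g\|,\|h\|\le2$, then $\|g^s-g\|\le3s$. Since $P$ and $I-P$ are nonexpansive and $\ip{g^s-Pg^s}{e}\ge0$, we then have
\begin{equation}\label{eq:basic}
\|e\|\le3,\qquad\ip{g-Pg}{e}\ge-9s.
\end{equation}
The next lemma shows that $\pi(g)$ governs the increments of $P$ at any prescribed small scale.

\begin{lemma}\label{lem:local}
For each $\eps\in(0,1)$ there is $c_0>0$ such that the following holds for all $N$ large enough in terms of $\eps$. Let $0<s\le\eps/100$, let $f_1$ be $1$-Lipschitz, and let $f_2$ be Borel. Then, for every $g$ outside a Borel set of Gaussian measure at most $17e^{-c_0N}$, and for each choice of sign, a Gaussian vector $h$ satisfies
\begin{gather}
\|h\|\le2,\quad\ip he\ge\pi(g)-\eps,\quad\|e\|^2\le\pi(g)+\eps,\quad\|h-e\|^2\le1-\pi(g)+\eps,\label{eq:loc1}\\
|f_1(g^s)-f_1(g)|\le\eps s,\label{eq:loc2}\\
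\pm\big(f_2(g)-f_2(g^s)\big)\ge0\label{eq:loc3}
\end{gather}
with probability at least $e^{-\eps^2N/2}$.
\end{lemma}

\begin{proof}
Let $g,h$ be independent Gaussian vectors and put $\eps'=\eps/100$. Call an event \emph{rare} if its probability is exponentially small in $N$, with constants depending only on $\eps$.

Firstly, we treat the infinitesimal scale. Almost everywhere, $P'(g)$ is an orthogonal projection. Let $j(g)$ be its rank. For $|t|\le1/2$, the map $g\mapsto g+t(Pg-P0)$ is injective and has Jacobian $(1+t)^{j(g)}$. Thus
\[
\E\exp\Big(j(g)\log(1+t)-Nt\pi(g)-\tfrac12Nt^2\|Pg-P0\|^2\Big)\le1.
\]
On $2\B$, the exponent is at least $Nt(j(g)/N-\pi(g))-3Nt^2$. Taking $t=\pm\eps'/6$ shows that $|j(g)/N-\pi(g)|>\eps'$ is rare. The function $\pi$ is $4$-Lipschitz on $2\B$, so $|\pi(g)-\bar\pi|>\eps'$ is rare for some constant $\bar\pi\in[0,4]$. Given $g$, the variable $N\ip{h}{P'(g)h}$ is chi-square with $j(g)$ degrees of freedom. Consequently,
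\[
Y(g,h)=|\ip{h}{P'(g)h}-\bar\pi|+|\ip{\nabla f_1(g)}{h}|
\]
exceeds $4\eps'$ only on a rare event. Since $\E Y^2$ is bounded, $\E(Y-4\eps')_+$ is exponentially small.

Next, we pass to the scale $s$. For each $t$, the pair $(g^t,\dot g^t)$ has the law of $(g,h)$. By Fubini's theorem and Markov's inequality, $s^{-1}\int_0^sY(g^t,\dot g^t)\,dt\le5\eps'$ outside a rare event. This gives \eqref{eq:loc2}. We may also assume that $\|g\|\le2$, $\|h\|^2\le1+\eps'$ and $|\pi(g)-\bar\pi|\le\eps'$. Then $\|\dot g^t\|\le3$ and $\|\dot g^t-h\|\le3s$ on $[0,s]$. Almost surely $e=s^{-1}\int_0^sP'(g^t)\dot g^t\,dt$, whence
\[
|\ip he-\pi(g)|\le6\eps'+9s\le15\eps'.
\]
Firm nonexpansiveness gives $\|e\|^2\le\ip{(g^s-g)/s}{e}\le\ip he+9s$, and \eqref{eq:loc1} follows. Choose $c_0\le\eps^2/2$ so that \eqref{eq:loc1}--\eqref{eq:loc2} fail with probability at most $e^{-2c_0N}$. For $g$ outside a set of measure $e^{-c_0N}$, their conditional failure probability is then at most $e^{-c_0N}$.

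Lastly, we treat the sign. We can realize $g$ and $g^s$ as $\sqrt{\cos s}\,G+\sqrt{1-\cos s}\,G_i$, $i=1,2$, with independent Gaussian vectors $G,G_1,G_2$. Given $G$, they are independent and identically distributed. Let $V$ be the conditional probability of \eqref{eq:loc3} given $(G,g)$. It follows that $\Prob(V\le t)\le t$ for all $t>0$. If $\E[V\mid g]<t$, then $\Prob(V\le2t\mid g)\ge1/2$. Hence $\Prob(\E[V\mid g]<t)\le4t$. Apply this with $t=2e^{-c_0N}$ to both signs. Outside a set of total measure $17e^{-c_0N}$, the three conditions hold together with conditional probability at least $2e^{-c_0N}-e^{-c_0N}\ge e^{-\eps^2N/2}$.
\end{proof}

\subsection{The quadratic growth of the dual function}\label{sub:growth}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
\emph{Step 1: reductions and proof of (i).} Replacing $C$ by $C\times\{0\}$ and $Q$ by $Q\times\R^{N-m}$, and completing $A$ with independent entries, we may assume $d=m=N$. We may also intersect $C$ and $Q$ with $10\kappa\B$. When $\|A\|\le3$, this preserves (R1), (R2), $p$ and hence $D^*$, and it can only decrease $D$. If either intersection is empty, there is nothing to prove.

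The vector $AP_Ca$ has the law of $\|P_Ca\|g$. Except with exponentially small probability,
\[
\dist(AP_Ca,Q)\ge\rho(\|P_Ca\|)-1/(5\kappa).
\]
Suppose that this holds, together with $\|A\|\le3$ and (R1)--(R2). Put $\ell=\|p-P_Ca\|$. Since $Ap\in Q$, we get $3\ell\ge1/\kappa-\ell-1/(5\kappa)$, that is, $\ell\ge1/(5\kappa)$. On the other hand, \eqref{eq:primal} gives $\ell\le\sqrt{2\Delta(w)}+3\|w\|$ for every $w$. This proves (i).

\smallskip
\emph{Step 2: passage to polytopes.} Let $\eta=e^{-c_2N}$, where $c_2\in(0,1)$ is chosen in Step 5. Fix polytopes $\tilde C,\tilde Q$ within Hausdorff distance $\eta$ of $C,Q$. With $q_1,q_2$ as in Subsection \ref{sub:plant}, put
\[
\tilde D(w)=\sup_{x'\in\tilde C,\;u'\in\tilde Q}\Big\{\ip{w}{u'-q_2-Ax'}-\tfrac12\|x'-a-q_1\|^2\Big\}.
\]
Except with exponentially small probability, $\|q_1\|,\|q_2\|\le2\eta$, and then $|\tilde D(w)-D(w)|\le K\eta(1+\|w\|)$. In the situation of Step 1, $\tilde D$ is therefore coercive. It has a minimizer $v$ with $\Delta(v)\le K\eta$ and $\|v\|\le L$. The optimality conditions provide a solution $\omega=(x,y,u,v)$ of \eqref{eq:kkt}, and $\tilde D(v)=-\frac12\|x-a-q_1\|^2$. Hence
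\begin{equation}\label{eq:value}
\big|D^*+\tfrac12\|x-a\|^2\big|\le K\eta.
\end{equation}
Test the supremum defining $\tilde D(v)$ at points within $\eta$ of $p$ and $Ap$. Strong concavity gives $\|x-p\|\le K\sqrt\eta$. Also $\|v\|\ge1/(30\kappa)$ by (i), and \eqref{eq:kkt} gives $|\ip zx-\ip uv|\le K\eta$. By (R2), $\omega$ is admissible for a suitable $\Lambda=\Lambda(\kappa)$.

\smallskip
\emph{Step 3: the sets $\mathcal G_\tau$.} Let $\eps>0$ be small. The constants $c$, $K$ in this step and the next do not depend on $\eps$. Let $\mathcal S=\{2^{-i}\eps/100:0\le i\le N\}$. For a type $\tau$, put
\[
r=\frac\nu{1+\chi},\qquad X(g)=P_{\tilde C}\Big(\frac{a+\nu g}{1+\chi}\Big).
\]
Then $c\le r\le K$. Let $P_1$ and $P_2$ be the projections onto $((1+\chi)\tilde C-a)/\nu$ and $\tilde Q/\xi$. Note that $X(g)-X(g')=r(P_1g-P_1g')$. Let $\mathcal G_\tau$ consist of the pairs $(g_1,g_2)$ with the following properties.
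\begin{itemize}
\item For all $s\in\mathcal S$, the conclusion of Lemma \ref{lem:local} holds at $g_1$ for $P_1$, $f_1=\|X(\cdot)\|/r$ and $f_2=\|X(\cdot)-a\|^2$. It also holds at $g_2$ for $P_2$ and $f_1=f_2=0$.
\item Each of $|\|g_1\|^2-1|$, $|\|g_2\|^2-1|$, $|\ip{g_1}{X(0)}|$ and $|\ip{g_2}{P_{\tilde Q}0}|$ is at most $\eps$.
\item $\dist(\xi g_2,\tilde Q)\ge\tilde\rho(\xi)-\eps$.
\end{itemize}
The complement of $\mathcal G_\tau$ has exponentially small measure, with constants depending only on $\eps$ and $\kappa$.

For the rest of this step and the next, fix a \emph{deterministic} admissible $\omega$ with $(g_1,g_2)\in\mathcal G_\tau$. Since $\theta\|v\|=\dist(\xi g_2,\tilde Q)\ge1/(2\Lambda)$ for small $\eps$, we have
\[
\theta\ge\theta_*:=1/(2\Lambda^2).
\]
Put $\pi_i=\ip{g_i}{P_ig_i-P_i0}$. By \eqref{eq:type} and \eqref{eq:g}, $\ip{g_1}{x}=\theta\nu+O(1/N)$ and $\ip{g_2}{v}=\chi\xi+O(1/N)$. Therefore
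\[
\pi_1=\frac{\ip{g_1}{x}}r+O(\eps)=\theta(1+\chi)+O(\eps),\qquad
\pi_2=\|g_2\|^2-\frac{\theta\ip{g_2}{v}}\xi+O(\eps)=1-\chi\theta+O(\eps).
\]
Adding these gives the key inequality
\begin{equation}\label{eq:gap}
\pi_1+\pi_2-1\ge\theta_*-K\eps.
\end{equation}

\smallskip
\emph{Step 4: the events $\mathcal A_\omega$.} Choose a constant $c_1>0$ with $c_1\le\min\{r,\xi/3\}$ for all types. For $s\in\mathcal S$ and a large constant $K_1$, define the compact sets
\begin{align*}
X_s^\pm&=\{e\in3\B:\ x+c_1se\in\tilde C,\ \ |\ip xe|\le K_1\eps,\ \ \ip ye\ge-K_1s,\ \ \pm\ip{a-x}{e}\ge-K_1s\},\\
U_s&=\{e'\in9\B:\ u+c_1se'\in\tilde Q,\ \ \ip{v}{e'}\ge-K_1s\}.
\end{align*}
Let $\mathcal A_\omega$ be the event that, for all $s\in\mathcal S$ and both signs,
\begin{equation}\label{eq:onto}
\min_{b\perp v,\ \|b\|=1}\ \max_{e\in X_s^\pm}\{\sigma_{U_s}(b)-\ip{b}{A\Pi_xe}\}\ge\theta_*/4.
\end{equation}
This event depends only on $\Pi_vA\Pi_x$. The condition is semialgebraic in $(\omega,A)$, so it is jointly measurable.

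Fix $s$ and a sign. With probability at least $e^{-\eps^2N}$, independent Gaussian vectors $h_1,h_2$ satisfy \eqref{eq:loc1}--\eqref{eq:loc3} at $g_1,g_2$, respectively. Let $e_1,e_2$ be the corresponding increments. We claim that $e_1\in X_s^\pm$ and that $te_2\in U_s$ for $0\le t\le3$.

Indeed, $x+rse_1\in\tilde C$ and $u+\xi se_2\in\tilde Q$, and both sets are convex. Since $g_1-P_1g_1=y/\nu$ and $g_2-P_2g_2=\theta v/\xi$, the bounds on $\ip{y}{e_1}$ and $\ip{v}{te_2}$ follow from \eqref{eq:basic} and $\theta\ge\theta_*$. Condition \eqref{eq:loc2} reads $|\|x+rse_1\|-\|x\||\le r\eps s$, so $|\ip{x}{e_1}|\le K\eps$. Condition \eqref{eq:loc3} reads $\pm(2\ip{a-x}{e_1}-rs\|e_1\|^2)\ge0$. This proves the claim.

Take $t=\|\Pi_xe_1\|$. For every unit vector $b$, \eqref{eq:loc1} and \eqref{eq:gap} give
\begin{align*}
\ip{h_1}{\Pi_xe_1}-t\ip{h_2}{b}+\sigma_{U_s}(b)
&\ge\ip{h_1}{e_1}-K\eps-t\|h_2-e_2\|\\
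&\ge\ip{h_1}{e_1}-\tfrac12\|e_1\|^2-\tfrac12\|h_2-e_2\|^2-K\eps\\
&\ge\tfrac12(\pi_1+\pi_2-1)-K\eps\ \ge\ \theta_*/2-K\eps.
\end{align*}
Now fix $\eps=\eps(\kappa)$ so small that $(K+18)\eps\le\theta_*/4$ and $3\Lambda K_1\eps\le\theta_*/8$. Lemma \ref{lem:gordon}, applied to $-A$ and $\Pi_xX_s^\pm$, shows that $\mathcal A_\omega$ fails with probability at most $4(N+1)e^{-\eps^2N}$.

\smallskip
\emph{Step 5: conclusion.} The hypotheses of Lemma \ref{lem:plant} hold with $\alpha=e^{-4c_2N}$ for some $c_2=c_2(\kappa)\in(0,1)$. This constant depends on neither $\eta$ nor the polytopes, so we may use it to define $\eta$ in Step 2. Outside an event of probability $N^{10}e^{-c_2N}$, the random solution $\omega$ of Step 2 then satisfies \eqref{eq:onto}.

Let $\|w\|\le L$, and write $w=\lambda v+h$ with $h\perp v$. Then $|\lambda|\le L\Lambda$. Fix $s\in\mathcal S$ and use \eqref{eq:onto} with the sign of $1-\lambda$. Since $\|A(e-\Pi_xe)\|\le\theta_*/8$ on $X_s^\pm$, there are $e\in X_s^\pm$ and $e'\in U_s$ with
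\[
\ip{h}{e'-Ae}\ge\theta_*\|h\|/8,\qquad(1-\lambda)\ip{a-x}{e}\ge-Ks.
\]
Moreover, $\ip ye$ and $\ip{v}{e'}$ lie in $[-K_1s,0]$, because $y$ and $v$ are normal vectors. Test the supremum defining $\tilde D(w)$ at $(x+c_1se,\,u+c_1se')$. By \eqref{eq:kkt} and \eqref{eq:value},
\begin{align*}
\Delta(w)&\ge c_1s\Big[\ip{h}{e'-Ae}+(1-\lambda)\ip{a-x}{e}+\lambda\big(\ip{v}{e'}+\ip ye\big)\Big]-\tfrac12c_1^2s^2\|e\|^2-K\eta\\
&\ge cs\|h\|-Ks^2-K\eta.
\end{align*}
If $\sqrt{\Delta(w)+\eta}\le\eps/100$, choose $s\in\mathcal S$ within a factor of two of this number. Otherwise use $\|h\|\le L$. In both cases,
\[
\dist^2(w,\R v)\le K(\Delta(w)+\eta).
\]
In particular, $\dist(v^*,\R v)\le K\sqrt\eta$. Since $\|v^*\|\ge1/(30\kappa)$, the lines $\R v$ and $\R v^*$ make an angle of at most $K\sqrt\eta$. This proves (ii).
\end{proof}

\section{Theoretical applications}\label{sec4}

We first implement the method with resolvents alone. We then verify (R1)--(R2) for conic problems.

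\subsection{Split variational inclusion problem}

Let $J^B_\beta=(I+\beta B)^{-1}$ and $Z=B^{-1}(0)\ne\emptyset$. As $\beta\to\infty$, $J_\beta^B$ converges pointwise to $P_Z$ \cite{BC}. In finite dimension the convergence is uniform on bounded sets, because these maps are nonexpansive. Monotonicity also gives
\[
\|J_\beta^By-P_Zy\|^2\le\dist(y,Z)\dist(J_\beta^By,Z),\qquad\dist(0,B(J_\beta^By))\le\dist(y,Z)/\beta.
\]
Thus, if $B_1$ and $B_2$ each satisfy a H\"older error bound, the parameter $\beta$ below can be taken polynomial in $1/\eps$.

\begin{corollary}\label{cor:svip}
Let $B_1,B_2$ be maximal monotone, assume (C1)--(C2), and let $Ke^{-cN}\le\eps\le1/2$. Choose $\beta$ so that $J_\beta^{B_1}$ and $J_\beta^{B_2}$ are within $\zeta=c\eps^2$ of $P_C$ and $P_Q$ on $K\B$. Outside an event of probability at most $Ke^{-cN}$, conditions (R1)--(R2) imply the following. Given $\kappa$, a point within $\eps$ of $P_\Omega a$ can be computed with $K\log(1/\eps)$ evaluations of $A$, $A^*$ and $J_\beta^{B_2}$, and $K\log^2(1/\eps)$ evaluations of $J_\beta^{B_1}$.
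\end{corollary}

\begin{proof}
Use the stepsize $\gamma=1/9$. For $v\in L\B$, the points $P_Q(Ax(v)+9v)$ lie in a ball of radius $K\ge10\kappa$. In the analysis we may intersect $Q$ with this ball. Then $\sigma_Q$ is $K$-Lipschitz, $D$ is $K$-Lipschitz on the bounded sets that occur, and \eqref{eq:contract} holds. By Theorem \ref{thm:growth}(i), $\Delta(0)\ge c$.

Suppose that $\Delta(v)\le\Delta(0)$ and $|R(v)|\le K\zeta$, as is true for $v=0$. With resolvents in place of projections, we obtain $\tilde u,\tilde w$ within $O(\zeta)$ of the exact points $u,w$. By \eqref{eq:contract}, $D(\tilde w)\le D(0)-c$, so $c\le\|\tilde w\|\le L$. Put $b=\tilde w/\|\tilde w\|$. Since $\sigma_Q(w)=\ip wu$, we have $\sigma_Q(b)=\ip{b}{\tilde u}+O(\zeta)$.

The derivative of $t\mapsto D(tb)$ is $\sigma_Q(b)-\ip{A^*b}{P_C(a-tA^*b)}$. It is nondecreasing, $9$-Lipschitz, negative at $0$ and positive at $L$. Once $A^*b$ is known, one evaluation of $J_\beta^{B_1}$ gives it within $O(\zeta)$. Bisection therefore finds, in $O(\log(1/\zeta))$ steps, a point $v^+=tb$ at which the derivative is $O(\zeta)$. Hence $|R(v^+)|\le K\zeta$ and $D(v^+)\le D(\tilde w)+K\zeta\le D(0)$, so the step can be repeated. Moreover,
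\[
\Delta(v^+)\le(1-c)\Delta(v)+K\zeta+Ke^{-cN}.
\]
After $K\log(1/\eps)$ steps, \eqref{eq:primal} shows that $J_\beta^{B_1}(a-A^*v)$ is within $\eps$ of $p$.
\end{proof}

For normal cones the resolvents are the projections. In that case the corollary replaces the projection onto $C_n$ by projections onto $C$.

\subsection{Conic split feasibility problem}

The statistical dimension \cite{ALMT} of a closed convex cone $C$ is $\delta(C)=N\,\E\|P_Cg\|^2$.

\begin{corollary}\label{cor:cone}
Assume (C1)--(C2). Let $C$ and $Q_0$ be closed convex cones, and let $Q=u_0+Q_0$ with $\|u_0\|\le\kappa$ and $\dist(0,Q)\ge1/\kappa$. If
\[
\delta(C)+\delta(Q_0)\ge m+N/\kappa,
\]
then, with probability at least $1-Ke^{-cN}$, the problem is feasible and Algorithm 3.1 satisfies $\|x_n-P_\Omega a\|\le K(e^{-cn}+e^{-cN})$ for all $n$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:gordon} to $-A$, the whole unit sphere, $X=C\cap2\B$ and $\psi(b,e)=\sigma_{Q_0\cap4\B}(b)$. When $\|h_1\|,\|h_2\|\le2$, choose $e=P_Ch_1$ and test $\psi$ at $\|e\|P_{Q_0}h_2$. The auxiliary value is at least
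\[
\|e\|^2-\|e\|\dist(h_2,Q_0)\ge\tfrac12\big(\|P_Ch_1\|^2-\dist^2(h_2,Q_0)\big).
\]
The right side has mean $(\delta(C)+\delta(Q_0)-m)/(2N)\ge1/(2\kappa)$. By concentration, the auxiliary value exceeds $1/(4\kappa)$ with probability at least $1/2$. Hence $(8\kappa)^{-1}\B\subset(Q_0\cap4\B)-A(C\cap2\B)$, except with exponentially small probability. Multiplying by $16\kappa^2$ gives (R1) with $32\kappa^2$ in place of $\kappa$. Remark \ref{rem:R} gives (R2), and Theorem \ref{thm:main} applies.
\end{proof}

\begin{remark}
For $C=\R^d$, $Q=\{u:u_i\ge m^{-1/2}\text{ for all }i\}$ and $a=0$, this is the maximum-margin separation problem. The corollary covers every fixed ratio $m/d<2$, and $2$ is Cover's feasibility threshold \cite{Cov}. If $C$ is self-dual, for instance the semidefinite cone, then $\delta(C)=d/2$. The corollary then covers the projection onto $\{x\in C:Ax=u_0\}$, with $\|u_0\|=1$, for every fixed ratio $m/d<1/2$.
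\end{remark}

\section{The numerical example of Zhou, Tan and Li}\label{sec5}

In the experiment of \cite{ZTL} the solution is $p=0$, which (R2) excludes. This case is simpler, since the solution does not depend on $A$. Fix $\beta>0$, and put $J_i=J_\beta^{B_i}$ and $F_i=I-J_i$. With $C_1=\R^d$, Algorithm 3.3 of \cite{ZTL} is
\begin{equation}\label{eq:ZTL}
\left\{\begin{aligned}
&z_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad u_n=J_1(z_n-\gamma_nA^*F_2Az_n),\\
&C_{n+1}=\{x\in C_n:\|u_n-x\|^2\le\|z_n-x\|^2-\theta_n\},\qquad x_{n+1}=P_{C_{n+1}}x_n.
\end{aligned}\right.
\end{equation}
Here $\gamma_n=\sigma_n\|F_2Az_n\|^2/\|A^*F_2Az_n\|^2$, with $\gamma_n=0$ if $F_2Az_n=0$, and $\theta_n=(2-\sigma_n)\gamma_n\|F_2Az_n\|^2$. By \cite[Lemma 3.1]{ZTL}, every $C_n$ contains $\Omega$.

\begin{example}\label{ex:limit}
Take $d=m=2$, $B_1=0$, $B_2=N_{\R^2_-}$, $A=\operatorname{diag}(1,2)$, $\alpha_n=0$ and $x_1=(1,1)$. Then $\Omega=\R^2_-$ and $P_\Omega x_1=0$. The first half-space in \eqref{eq:ZTL} is $\{(s,t):s+4t\le0\}$, so $x_2=(12/17,-3/17)$. The second is $\{(s,t):s\le0\}$, so $x_3=(0,-3/17)\in\Omega$. The sequence is constant from then on, and its limit is not $P_\Omega x_1$.
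\end{example}

The observed speed of \eqref{eq:ZTL} can nevertheless be proved. When $0\in B_i(0)$, define
\[
\delta_i=\sup_{s>0}Ns^{-2}\,\E\|J_i(sg)\|^2 .
\]
For the normal cone mapping of a cone, this is the statistical dimension.

\begin{theorem}\label{thm:ZTL}
Assume (C2). Let $B_1,B_2$ be deterministic maximal monotone mappings with $0\in B_i(0)$ and $\delta_1+\delta_2\le m-N/\kappa$. With probability at least $1-Ke^{-cN}$, every sequence \eqref{eq:ZTL} with $\|x_1\|\le e^N$, $|\alpha_n|\le\kappa$ and $1/\kappa\le\sigma_n\le2-1/\kappa$ satisfies
\[
\|x_n\|\le Ke^{-cn}\|x_1\|+e^{-N}\qquad(n\ge1).
\]
\end{theorem}

\begin{proof}
Firstly, we prove that, with the stated probability,
\begin{equation}\label{eq:eb}
r(x):=\|F_1x\|+\|F_2Ax\|\ge c\|x\|\qquad(e^{-N}\le\|x\|\le e^N).
\end{equation}
The hypothesis is invariant under $J_i\mapsto J_i(t\,\cdot)/t$, and $r$ is $4$-Lipschitz when $\|A\|\le3$. By a union bound over $O(N)$ radii, it suffices to treat $\|x\|=1$. Put $s=1/(216\kappa)$ and
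\[
S=\{x:\|x\|=1,\ \|F_1x\|\le s^2\},\qquad Y=\{y\in3\B:\|F_2y\|\le s^2\}.
\]
We may assume $S\ne\emptyset$. For $\|h_i\|\le2$, put $e_i=F_i(sh_i)/s$. Monotonicity of $F_i$ gives $\ip{e_1}{x}\le9s$ on $S$ and $\sigma_Y(e_2)\le9s$. Hence, for $x\in S$,
\begin{align*}
\ip{h_2}{e_2}-\|e_2\|\ip{h_1}{x}-\sigma_Y(e_2)&\ge\ip{h_2}{e_2}-\|e_2\|\|h_1-e_1\|-27s\\
&\ge\tfrac12\big(\|h_2\|^2-\|h_2-e_2\|^2-\|h_1-e_1\|^2\big)-27s.
\end{align*}
For Gaussian $h_1,h_2$, the hypothesis and concentration show that, with probability at least $1/2$, both norms are at most $2$ and the last expression exceeds $1/(8\kappa)$. Lemma \ref{lem:gordon}, applied to $A^*$, gives
\[
\min_{x\in S}\max_{\|e\|\le2}\{\ip{e}{Ax}-\sigma_Y(e)\}>0
\]
except with exponentially small probability. Thus $A(S)\cap Y=\emptyset$, and \eqref{eq:eb} follows.

Next, we turn to the iteration. Since $0\in C_{n+1}$,
\[
\|x_{n+1}-x_n\|^2\le\|x_n\|^2-\|x_{n+1}\|^2 .
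\]
Both $\|F_2Az_n\|^2$ and $\|\gamma_nA^*F_2Az_n\|^2$ are at most $K\theta_n$. Since $x_{n+1}\in C_{n+1}$, both $\sqrt{\theta_n}$ and $\|u_n-x_{n+1}\|$ are at most $\|z_n-x_{n+1}\|$. It follows that $r(z_n)\le K\|z_n-x_{n+1}\|$, and so
\[
r(x_n)\le K(\|x_{n+1}-x_n\|+\|x_n-x_{n-1}\|).
\]
If $n\ge2$ and $\|x_n\|\ge e^{-N}$, then \eqref{eq:eb} yields $c\|x_{n+1}\|^2\le\|x_{n-1}\|^2-\|x_{n+1}\|^2$. This proves the theorem.
\end{proof}

\begin{example}
In \cite[Example 5.1]{ZTL}, $d=m$, $\beta=1$, $\alpha_n=1/2$, $\sigma_n=3/2$ and $B_i=A_i^*A_i$, where $A,A_1,A_2$ have standard normal entries, which we take to be independent. Since $B_2$ is linear, \eqref{eq:ZTL} does not change when $A$ is rescaled to satisfy (C2). By the Marchenko--Pastur law, $\delta_i=\tr(I+A_i^*A_i)^{-2}=o(m)$ in probability. Conditionally on $A_1$ and $A_2$, Theorem \ref{thm:ZTL} therefore applies with $\kappa=2$. Here $r$ is homogeneous, so \eqref{eq:eb} holds for all $x$. Thus, with probability tending to one, $\|x_n\|\le Ke^{-cn}\|x_1\|$ for all initial points, with absolute constants $c$ and $K$.
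\end{example}

\section{Conclusion}

For arbitrary closed convex sets, a Gaussian operator makes the dual of the nearest-solution problem grow quadratically away from one line, under (R1)--(R2) and up to an exponentially small error. A hybrid projection step takes care of that line. The resulting self-adaptive algorithm approaches $P_\Omega a$ at a dimension-free linear rate until its error is exponentially small in the dimension, and it continues to converge afterwards. With large resolvent parameters, the result applies to split variational inclusions. We have not optimized the dependence on $\kappa$. It remains open whether (R2) or the term $e^{-cN}$ can be removed, and whether the theorem extends to non-Gaussian matrices.

\end{document}
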